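# A Cube Law for Rounds and Computation in Distributed Sketching for the LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much data a network must read to solve $\ell_1$-regularized least squares in $R$ rounds of communication with a central node. The $n\times d$ design and the response have norm at most one, the regularization parameter is $\lambda\in(0,1)$, and the rows are split equally among $L\ge2$ nodes. Each block is known to have squared spectral norm at most $\nu/L$, where $\nu\in[1,L]$ measures heterogeneity. Both dimensions of a block exceed a fixed polynomial in $L$, $1/\lambda$ and $\log(nd)$.

For $R$ up to a small multiple of $\lambda^{-2/3}$, we prove that every randomized protocol with a constant approximation factor reads
$$\Omega\Big(nd\,\min\Big\{1,\frac{\nu}{L\lambda^2R^3}\Big\}\Big)$$
entries, however long its messages are. A constant-factor protocol attains this bound up to logarithmic factors. Once $R$ exceeds a multiple of $\log^2(2/\lambda)$, so does a protocol that returns an exact minimizer. It reuses one block-diagonal sketch, about $R^3$ times smaller than that of Shashank S, Chakraborty and Kar. The range of $R$ in the lower bound is sharp up to a constant factor.

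## I. Introduction

Given $A\in\mathbb R^{n\times d}$ with columns $a_1,\dots,a_d$, a response $b\in\mathbb R^n$ and $\lambda\in(0,1)$, the LASSO [1] asks for a minimizer of
$$F(x):=\|Ax-b\|_2^2+\lambda\|x\|_1 .$$
We write $\mathrm{OPT}$ for the minimum and use the normalization $\|A\|_2\le1$, $\|b\|_2\le1$ of [2], [3]. The rows are divided among $L$ nodes, and node $\ell$ stores the block $[A_\ell,b_\ell]$.

Shashank S, Chakraborty and Kar [3] let each node compress its block with a Gaussian matrix whose number of rows is governed by the squared spectral norm of the block. Compared with an unstructured Gaussian sketch, this lowers the communication and the cost of sketching by a factor of order $L/\nu$, where $\nu$ measures the heterogeneity of the blocks. Their protocol exchanges scalars once and sketches once. We determine how far the computation can be lowered, by any method, when $R$ rounds are allowed and bounds on the block norms are known.

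### A. Existing Work and Research Question

Three lines of work bear on this problem.

*Sketches for the LASSO.* A Gaussian sketch with $O(\log d/(\varepsilon\lambda)^2)$ rows gives a $(1+\varepsilon)$-approximation [2]. The block-diagonal sketch of [3] has about $\nu$ times as many rows. Both read all the data. The lower bound in [2] concerns the number of rows of an oblivious linear sketch, and does not apply to interactive protocols.

*Sublinear-time optimization.* Quadratic programs over the simplex can be solved approximately by reading few rows and columns [4]. These algorithms make a long sequence of adaptive choices, and the accompanying lower bounds do not involve rounds.

*Methods with few iterations.* The Blitz working set method [5] decreases a duality gap $\Delta$ by a multiple of $\Delta^{2/3}$ per iteration. The exponent $2/3$ also appears for matrix games [6], and recent first-order methods attain the rate $1/R^3$ on the $\ell_1$ ball, up to logarithms [7], [8]. Each iteration uses the whole matrix. In our normalization their error bound is $1/(\lambda^2R^3)$, which for $R\le\lambda^{-2/3}$ is no better than that of $x=0$.

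These results leave the following question open.

> *(Q) How many entries must the nodes read to solve the LASSO in $R$ rounds, and how does this number depend on the heterogeneity of the data?*

### B. Contributions

Let each node hold $r=n/L$ rows, and let $\eta_\ell$ be a known upper bound on $\|[A_\ell,b_\ell]\|_2^2$. Define
$$\nu:=\sum_{\ell=1}^L\eta_\ell,\qquad \Lambda_R:=\sum_{\ell=1}^L\min\Big\{1,\frac{\eta_\ell}{\lambda^2R^3}\Big\}.$$
For large blocks, the answer to (Q) is the equivalent of $\Lambda_R$ whole blocks, in the following sense.

1. *Lower bound.* Suppose that $\nu\ge1$, that no $\eta_\ell$ exceeds $\nu/2$, and that $R\le c\min\{\lambda^{-2/3},r,d\}$. Every constant-factor protocol reads $\Omega(rd\Lambda_R)$ entries (Theorem 3). Messages and local computations are unrestricted.

2. *A smaller sketch with an exact solution.* For $C\log^2(2/\lambda)\le R\le\lambda^{-2/3}$, one block-diagonal sketch with $\widetilde O(\nu/(\lambda^2R^3))$ rows yields an exact minimizer in $R$ rounds. The protocol reads $\widetilde O(rd\Lambda_R)$ entries, plus $n+d$ times a polynomial in $L$, $1/\lambda$ and $\log(nd)$. With fewer rounds, the same cost gives a constant-factor approximation (Theorem 4 and Corollary 5).

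3. *A threshold.* Under the assumptions of item 1, and for $r\ge d$, the nodes must also send $\Omega(d)$ bits. With $O(\lambda^{-2/3})$ rounds, the term $rd\Lambda_R$ disappears and the communication depends only polylogarithmically on $d$.

### C. Related Work

*Lower-bound techniques.* A chain of quadratic terms that alternates between two machines appears in [9], where the algorithms obey a span condition. We remove this condition by hiding the chain in random matchings, which gives a pointer-chasing problem [10]. Our analysis builds on the density-restoring method of [11], as applied to pointer chasing in [12]. That application bounds the probability of skipping a single step. We bound the total distance travelled, and our potential charges for reads as well as bits. The $\Omega(d)$ bit bound of [13] for the LASSO value holds for any number of rounds, but its data are not normalized.

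*Algorithmic techniques.* Preconditioning with a sketch or with local data is standard [14], [15]. We take row sampling from [4] and adapt the duality-gap argument of [5]. Theorem 4(iii) is essentially a combination of these two, and serves to show where the lower bound ends. Random thresholds that make an output independent of other randomness go back to [16]; see also [17]. The new step is a penalized subproblem that a small sketch can precondition and that converts sketch size into fewer iterations.

### D. Organization

Section II gives the model, the cited results and the main theorems. Section III contains the proofs, except for two that are deferred to the appendices. Section IV concludes.

### E. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $u_W$ for the restriction of $u$ to a set $W$ of coordinates. Logarithms are natural, $d\ge3$, and $\mu:=\lambda/2$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. The letter $P$ denotes a quantity $(2L\log(nd)/\lambda)^{C}$, where $C$ may change between occurrences. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(d/\lambda)$.

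## II. Problem Setup and Main Results

### A. Problem Setup and Key Assumptions

**Problem Setup.** In each round, every node reads entries of its block, possibly adaptively, and sends one message. The central node then broadcasts a reply. After round $R$ it outputs $x$. All participants share randomness.

A protocol is *$\kappa$-approximate* if, on every admissible instance, $F(x)\le\kappa\,\mathrm{OPT}$ with probability at least $2/3$. It is *exact* if $\kappa=1$. Costs are summed over the nodes and taken in the worst case. When bits are counted, messages are prefix-free.

**Key Assumptions.** Each node holds $r=n/L$ rows. A *profile* $\eta_1,\dots,\eta_L\in(0,2]$ is known to all participants. An instance is *admissible* if
$$\|A\|\le1,\qquad\|b\|\le1,\qquad\|[A_\ell,b_\ell]\|^2\le\eta_\ell\quad\text{for all }\ell .$$
The profile is *balanced* if $\nu\ge1$ and $\max_\ell\eta_\ell\le\nu/2$.

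The choice $\eta_\ell=2$ imposes no restriction beyond the normalization. If the bounds are equalities and $\|[A,b]\|=1$, then $\nu$ is the heterogeneity measure of [3].

### B. Existing Results

The first result is the embedding theorem of [3], taken with zero response and rescaled.

**Theorem 1** ([3, Thm. 4(i)]). *Let $B$ have at most $d+1$ columns, row blocks $B_\ell$, and $\|B\|\le2$. Let $\sigma,\delta\in(0,1)$. Let $G$ be block-diagonal, where block $\ell$ has $m_\ell\ge C\sigma^{-2}\log(d/(\sigma\delta))\|B_\ell\|^2$ rows and independent $\mathcal N(0,1/m_\ell)$ entries. With probability at least $1-\delta$,*
$$\big|\|GBu\|-\|Bu\|\big|\le\sigma\|u\|_1\qquad\text{for all }u. \tag{1}$$

**Lemma 2** (Standard facts).

(i) [18] *If $X_\ell$ are independent, centered, symmetric $k\times k$ matrices with $\|X_\ell\|\le\beta$ and $\|\sum_\ell\mathbb EX_\ell^2\|\le\beta$, then $\mathbb P(\|\sum_\ell X_\ell\|\ge1/2)\le2ke^{-1/(10\beta)}$.*

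(ii) [19] *For $1<p\le2$, $\ \|x+u\|_p^2\ge\|x\|_p^2+\langle\nabla\|x\|_p^2,u\rangle+(p-1)\|u\|_p^2$.*

(iii) [20] *A subsampled randomized Hadamard transform $\Phi$ on $\mathbb R^r$ with $m=O(\epsilon^{-2}\log^2(2r/\delta))$ rows has $\mathbb E\Phi^\top\Phi=I$ and is applied in $O(r\log(2r)+m)$ flops. For fixed $v,w$, it preserves $\langle v,w\rangle$ up to $\epsilon\|v\|\|w\|$ with probability at least $1-\delta$.*

### C. Baseline: A Sketch That Is Used Once

The protocol of [3] takes two rounds and is $(1+\varepsilon)$-approximate. Before the local sizes are rounded up, its sketch has $m$ rows, with $m$ of order $\nu/(\varepsilon\lambda)^2$ up to logarithms. Sending the sketch costs $m(d+1)$ numbers. Forming it costs $2(d+1)rm$ flops, which for fixed $\varepsilon$ is
$$\widetilde O\big(nd\,\nu/(L\lambda^2)\big). \tag{2}$$
Rounding and estimating the block norms add a cost nearly linear in $nd$.

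### D. Main Results

#### 1) Lower bound

**Theorem 3.** *For every $\kappa\ge1$ there is $c>0$, depending only on $\kappa$, with the following property. Let the profile be balanced, and let $1\le R\le c\min\{\lambda^{-2/3},r,d\}$. In every $\kappa$-approximate protocol with $R$ rounds:*

(i) *the nodes read at least $c\,rd\Lambda_R$ entries, whatever they send;*

(ii) *the nodes send at least $c\min\{r\Lambda_R,d\}$ bits, whatever they read.*

The proof is in Section III-C. Its instances have $\|[A,b]\|=1$, so their heterogeneity in the sense of [3] is at most $\nu$.

#### 2) Upper bound

We first define a block-diagonal sketch in which some nodes read nothing. Given $\sigma,\delta\in(0,1)$, let
$$M:=C\sigma^{-2}\log\big(d/(\sigma\delta)\big),\qquad \pi_\ell:=\min\{1,M\eta_\ell\},\qquad m_\ell:=\lceil M\eta_\ell\rceil . \tag{3}$$
Node $\ell$ is *active* with probability $\pi_\ell$, independently of the others. An active node takes $S_\ell=\pi_\ell^{-1/2}G_\ell$, where $G_\ell$ has $m_\ell$ rows and independent $\mathcal N(0,1/m_\ell)$ entries. For an inactive node, $S_\ell$ has no rows. Put $S:=\mathrm{blkdiag}(S_1,\dots,S_L)$. Then $\mathbb ES^\top S=I$.

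For $\omega\in[\lambda,1]$ and a set $W$ of columns, define
$$F_W(x):=F(x)+\omega^2\|x_{W^c}\|_p^2,\qquad p:=1+1/\log d .$$
All minimizers of $F_W$ have the same residual $z_W=b-Ax$. The remaining parameters are
$$T:=\big\lceil6(4\omega/\lambda)^{2/3}\big\rceil+\big\lceil\log_2(4/\omega^2)\big\rceil,\quad \sigma:=\frac{\omega}{e\sqrt{\log d}},\quad\delta:=\frac1{100T},\quad\xi:=\frac{\mu^3}{10^5T}. \tag{4}$$

> **Algorithm 1** (Reused block-diagonal sketch)
>
> 1. The active nodes send $S_\ell A_\ell$. Set $W:=\emptyset$.
> 2. Repeat $T$ times. Estimate each coordinate of $A^\top z_W$ to within $\xi$, using $SA$ as a preconditioner (Lemma 11). Draw $\vartheta$ uniformly from $[\mu/4,\mu/2]$. Add to $W$ every column whose estimate has magnitude at least $\vartheta$.
> 3. Each node sends the Gram matrix of its columns in $W$ and its response. The central node minimizes $F$ over the vectors supported on $W$.

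**Theorem 4.** *Let the profile be arbitrary, and let $\mathcal L:=\log^5(d/\lambda)$.*

(i) *If $C\log^2(2/\lambda)\le R\le\lambda^{-2/3}$, there is an exact protocol with $R$ rounds that reads*
$$O(\mathcal L\,rd\Lambda_R)+(n+d)P$$
*entries and communicates $O\big(\mathcal L\,\nu d/(\lambda^2R^3)\big)+P$ numbers.*

(ii) *There is a $200$-approximate protocol with one round that obeys the same bounds with $R=1$.*

(iii) *There is an exact protocol with $O(\lambda^{-2/3})$ rounds that reads $(n+d)P$ entries and communicates $P$ numbers.*

*With longer messages, the protocols in* (i) *and* (ii) *can be run in $O(\mathcal L\,rd\Lambda_R\log(2r))+(n+d)P$ flops. In* (i)*, this count excludes the final solve, a LASSO in $\mathrm{poly}(1/\lambda)$ variables given by its Gram matrix.*

The proof is in Section III-F. Together, the two theorems answer (Q).

**Corollary 5.** *Fix $\kappa\ge1$. Let the profile be balanced, let $\min\{r,d\}\ge P$, and let $1\le R\le c\lambda^{-2/3}$, with $c$ as in Theorem 3. Suppose that $\kappa\ge200$ or $R\ge C\log^2(2/\lambda)$. The least number of entries read by a $\kappa$-approximate protocol with $R$ rounds is $\widetilde\Theta(rd\Lambda_R)$.*

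### E. Discussion of the Main Results

Every read is an operation, so Theorem 3(i) also bounds the total computation. The flop count in Theorem 4 shows that reading is the dominant cost for large blocks.

Algorithm 1 keeps the allocation rule of [3], in which the local sketch size is proportional to $\eta_\ell$. By Corollary 5, this rule gives a nearly optimal number of reads for every balanced profile. After $C\log^2(2/\lambda)$ rounds, an exact solution costs no more than a constant-factor one, up to logarithms.

If nothing is known about the block norms, then $\eta_\ell=2$ and $\Lambda_R=L$. For $L\ge2$, a constant fraction of all entries must then be read throughout the range of Theorem 3.

The communication bounds locate the number of rounds at which the linear dependence on $d$ ends. They do not match in $\nu$ and $\lambda$. We also do not determine the cost of high accuracy with fewer than $C\log^2(2/\lambda)$ rounds, and we have not optimized the polynomial $P$.

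### F. Example: Equal Block Norms

Let $L\ge2$ and $\eta_\ell=\nu/L$ with $1\le\nu\le L$. Then
$$rd\Lambda_R=nd\,\min\Big\{1,\frac{\nu}{L\lambda^2R^3}\Big\}.$$
The cost stays at $nd$ until $R$ reaches $(\nu/(L\lambda^2))^{1/3}$. It then falls as $R^{-3}$, to order $nd\,\nu/L$ at $R=c\lambda^{-2/3}$. A further constant factor in $R$ brings it down to $(n+d)P$.

For two rounds and $L\ge\nu/\lambda^2$, the lower bound matches (2). In this regime and at fixed accuracy, no protocol improves on the sketching cost stated in [3] by more than logarithmic factors.

The Gaussian data of [3, Sec. II-F] obey this profile with $\nu=1$, with high probability, so Theorem 4 applies to them without estimating any norm. The lower bound concerns the worst instance with this profile.

## III. Proofs of the Main Results

### A. Proof Outline

1. Section III-B shows that following a path in random matchings, much faster than one step per round, requires reading a constant fraction of an array.
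2. Section III-C encodes the path in a LASSO instance. A path of length about $R$ needs links of squared weight only about $\lambda^2R^3$, so the array can fill $\Omega(\Lambda_R)$ blocks.
3. Section III-D gives the sampling tools and bounds the number of working set updates.
4. Section III-E solves the penalized problem for a fixed working set.
5. Section III-F shows that one sketch serves all the updates.

### B. A Path Problem

Let $U,I_1,V,I_2$ be disjoint sets of size $N$. Let $X$ be the union of four independent uniform perfect matchings, with arcs directed
$$U\to I_1\to V\to I_2\to U .$$
We view $X$ as the nonzero pattern of an array with rows $I_1\cup I_2$ and columns $U\cup V$. Party $s\in\{1,2\}$ holds the rows $I_s$ and owns the arcs incident to them. Since $(N-k)!/N!\le(e/N)^k$, every set $E$ of possible arcs satisfies
$$\mathbb P(E\subseteq X)\le(e/N)^{|E|}. \tag{5}$$

Fix a root $\rho\in U$. The *$(H,J)$ path problem* is to output at most $J$ columns, including every column reached from $\rho$ within $2H$ arcs.

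**Lemma 6.** *There is $c_0\in(0,1/12)$ with the following property. Let $R\le c_0H$ and $H,J\le c_0N$. An $R$-round protocol that solves the path problem with probability at least $2/3$ reads at least $c_0N^2$ entries in expectation, and sends at least $c_0N$ bits in expectation.*

*Proof.* Let $q:=e^3$ and $\theta:=1/(4q^2)$. Fix the shared randomness. Order each round so that party 1 acts before party 2, which gives $2R$ phases.

*Step 1: Exposing arcs.* We follow the execution through yes/no questions about $X$, and maintain a set $K\subseteq X$ of exposed arcs, initially empty. A *test* asks whether $E\subseteq X$, where $E$ is a nonempty set of possible arcs of one party, disjoint from $K$. A positive answer adds $E$ to $K$.

For the bound on reads, the questions of a phase are the acting party's reads outside $K$. Each is a test with $|E|=1$. For the bound on bits, the questions are the bits of its message. In both cases the earlier answers determine the next question, and all the answers determine the output.

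At the end of the phase, we repeatedly test a set $E$ of the acting party that violates
$$\mathbb P(E\subseteq X\mid\text{answers so far})\le(q/N)^{|E|}\qquad(E\cap K=\emptyset), \tag{6}$$
until there is none. This terminates, because each test enlarges $K$ or excludes an input. Every question concerns one party, so the two inputs remain conditionally independent. By (5) and induction, (6) holds for both parties at the start and end of every phase.

*Step 2: Few arcs are exposed.* Let $\pi$ be the prior probability of the answers so far, and put
$$\phi:=\log(1/\pi)-|K|\log(eN/q).$$
Initially $\phi=0$, and (5) gives $\phi\ge|K|$ at all times. A test with conditional success probability $s$ changes $\phi$ in expectation by
$$s\log\frac1s+(1-s)\log\frac1{1-s}-s|E|\log\frac{eN}q\ \le\ s\log\frac{(q/N)^{|E|}}s ,$$
because the second term is at most $s$. The right side is negative for a test that violates (6), and it is at most $q/(eN)$ for a read. A bit raises $\phi$ by at most $\log2$ in expectation. Hence, in the respective cases,
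$$\mathbb E|K|\le\frac{e^2}N\,\mathbb E[\text{reads}],\qquad\mathbb E|K|\le\mathbb E[\text{bits}]. \tag{7}$$

*Step 3: The path grows slowly.* Let $f$ be the length of the longest initial part of the cycle through $\rho$ that lies in $K$. Condition on the answers at the start of a phase, and suppose that $|K|\le\theta N$. In this step, $K$ denotes the exposed set at that time.

For a vertex $w$ that no arc of $K$ enters, let $\mathrm{len}(w)$ be the length of the maximal path in $K$ starting at $w$. These paths are disjoint, so $\sum_w\mathrm{len}(w)\le\theta N$.

The part of the cycle gained during the phase consists of distinct arcs outside $K$, all owned by the acting party, each followed by a possibly empty path in $K$. Let $w_1,w_2,\dots$ be the heads of these arcs. The gain is at most $\sum_i(1+\mathrm{len}(w_i))$. A sequence $w_1,\dots,w_i$ determines the first $i$ arcs, so by (6) it occurs with probability at most $(q/N)^i$.

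Given its predecessors, each $w_j$ has at most $N$ choices, of which at most $\theta N$ have positive length. No party owns three consecutive arcs. Thus, if $j+2\le i$, one of $w_j,w_{j+1}$ has positive length, and this pair has at most $2\theta N^2$ choices. Grouping $w_1,\dots,w_{i-1}$ into pairs, with at most one left over, bounds the expected gain by
$$\sum_{i\ge1}(2\theta q^2)^{\lfloor(i-1)/2\rfloor}\cdot q\cdot q(1+\theta)\le8q^2 .$$

*Step 4: The output misses a column.* Suppose that one of the claimed bounds fails. Average over the shared randomness, and consider four events at the end of the execution.

- The event $|K|>\theta N$ has probability at most $e^2c_0/\theta$, by (7).
- The event that $|K|\le\theta N$ and $f\ge H$ has probability at most $16q^2R/H$, by Step 3.
- The cycle through $\rho$ has fewer than $H$ arcs with probability at most $H/N$. Indeed, its length is four times a uniform element of $\{1,\dots,N\}$.
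- The last event is that the cycle is not fully exposed and the first column strictly after its exposed initial part is output. That column is reached by one unexposed arc, possibly followed by a second arc of the same party. At most one exposed arc enters each column. So (6) bounds the probability by $Jq/N+JN(q/N)^2$.

For small $c_0$, these probabilities sum to less than $2/3$. Outside the four events, the output misses a column within $f+2\le2H$ arcs of $\rho$. This is a contradiction. ∎

To handle rectangular blocks, we enlarge the array in one direction. Call either its rows or its columns *lines*. Replace every line by $k$ parallel lines. One of them, chosen uniformly and independently, is the *real* line, and the others are zero. The position of the root column is public.

**Lemma 7.** *If a protocol always reads at most $Z_0$ entries of the enlarged array, then the expected number of distinct entries that it reads in real lines is at most $6N+44Z_0/k$.*

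The proof is in Appendix A.

### C. Proof of Theorem 3

We may assume that $\kappa$ is an integer. Let
$$H:=\lceil R/c_0\rceil,\qquad a:=2^{11}\kappa^2\lambda H^{3/2},\qquad J:=2^7\kappa^2H .$$
For small $c$, we have $a\le1/2$. Implied constants in this proof depend on $\kappa$.

*Step 1: Grouping the nodes.* Go through the nodes in order, and close a group as soon as its total $\eta$ reaches $a^2$. The first group has total less than $a^2+\nu/2$. The remainder exceeds $\nu/2-a^2\ge a^2$, so there are at least two groups.

Give $g$ groups to each party, with $g\ge1$ as large as possible. The sum of $\min\{1,\eta_\ell/a^2\}$ is less than 2 on each group, and less than 1 on the ungrouped nodes. Therefore
$$7g\ge4g+3\ge\sum_\ell\min\{1,\eta_\ell/a^2\}=\Omega(\Lambda_R).$$

*Step 2: The instance.* Put $n_0:=g(r-2)$, $d_0:=\lfloor(d-1)/2\rfloor$, $N:=\min\{n_0,d_0\}$ and $k:=\lfloor\max\{n_0,d_0\}/N\rfloor$. Then $kN^2\ge n_0d_0/2$. For small $c$, also $H,J\le c_0N$.

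Give the array of Section III-B the nonzero value $a/2$ in the columns $U$, and $-a/2$ in the columns $V$. Enlarge its rows by the factor $k$ if $n_0\ge d_0$, and its columns otherwise. Divide each party's rows among its $g$ groups, at most $r-2$ to a group. Node $\ell$ stores the following rows, and zeros elsewhere.

- If it belongs to a party's group $\Gamma$, it stores the rows of that group, multiplied by $(\eta_\ell/\sum_{i\in\Gamma}\eta_i)^{1/2}$, with zero response.
- It stores a public row with entry $a/(2\sqrt H)$ in column $\rho$ and response $1/2$, both multiplied by $\sqrt{\eta_\ell/\nu}$.
- It stores a public row with entry $\sqrt{\eta_\ell/\nu}$ in the otherwise unused column $d$, with zero response.

The rows of one party have disjoint supports, so their squared spectral norm is at most $a^2/2$. Each of the first two items therefore contributes at most $\eta_\ell/2$ to $\|[A_\ell,b_\ell]\|^2$. The third has its own row and column, and $\eta_\ell/\nu\le\eta_\ell$. Over all the nodes, the first two items have squared norm at most $a^2+1/2<1$, and the third has norm 1. So the instance is admissible and $\|[A,b]\|=1$.

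With $y:=ax/\sqrt H$, the objective is
$$F(x)=\tfrac14(y_\rho-1)^2+\tfrac H4\sum_{(u,v)}(y_u-y_v)^2+x_d^2+\lambda\|x\|_1 ,$$
where $(u,v)$ runs over the pairs of columns joined by a real row, one pair per row.

*Step 3: A good solution reveals the path.* Let $H':=32\kappa H$. Take $y_j=(1-\mathrm{dist}(j,\rho)/H')_+$, where distance counts rows along the cycle through $\rho$, and take $y_j=0$ off that cycle. At most $2H'$ differences are nonzero, each has magnitude $1/H'$, and $\|y\|_1\le H'$. Hence
$$\mathrm{OPT}\le\frac H{2H'}+\frac{\lambda H'\sqrt H}a=\frac1{32\kappa}.$$

A $\kappa$-approximate solution thus has $F(x)\le1/32$. If column $j$ is within $H$ rows of $\rho$, the Cauchy–Schwarz inequality along the path gives $|1-y_j|\le\sqrt{8F(x)}\le1/2$. Each column with $y_j\ge1/2$ contributes at least $\lambda\sqrt H/(2a)$ to $F(x)$, so there are at most $J$ such columns. Listing the real ones solves the $(H,J)$ path problem.

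*Step 4: Simulation.* Each party simulates its nodes. The remaining nodes hold only public rows. Treat the positions of the real lines as shared randomness. This gives an $R$-round protocol for the path problem that sends no more bits, and that needs to make only the reads in real lines.

Lemma 6 gives at least $c_0N=\Omega(\min\{r\Lambda_R,d\})$ bits. If the original protocol reads at most $Z_0$ entries, Lemmas 6 and 7 give $c_0N^2\le6N+44Z_0/k$. Since $N\ge c_0^{-2}\ge12/c_0$,
$$Z_0\ge c_0kN^2/88=\Omega(rd\Lambda_R).\qquad∎$$

### D. Intermediate Results for the Upper Bound

The first lemma is the sampling estimator of [4], followed by thresholding.

**Lemma 8.** *Suppose that node $\ell$ knows $v\in\mathbb R^r$, and let $\gamma,\delta'\in(0,1)$. By reading $O(\|v\|^2\log(d/\delta')/(\gamma^2\delta'))$ rows, it can compute a vector with at most $\|v\|^2/\gamma^2$ nonzero entries that is within $3\gamma$ of $A_\ell^\top v$ in $\ell_\infty$, with probability at least $1-\delta'$.*

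*Proof.* Keep row $i$ with probability $s_i=\min\{1,4v_i^2/\gamma^2\}$, and add the kept rows with weights $v_i/s_i$. The result is unbiased. Coordinate $j$ has variance at most $\gamma^2\|a_j\|^2/4\le\gamma^2/4$. The coordinatewise median of $O(\log(d/\delta'))$ repetitions therefore has error at most $\gamma$, with probability at least $1-\delta'/2$.

Set the entries of magnitude below $2\gamma$ to zero. The surviving entries have true magnitude at least $\gamma$, and $\|A_\ell^\top v\|\le\|v\|$ bounds their number. Return zero if the sample or the output would be larger than stated. By Markov's inequality, the sample is too large with probability at most $\delta'/2$. ∎

**Lemma 9.** *Let $S$ be the sketch defined by (3). Let $B$ be a fixed matrix with at most $d+1$ columns, $\|B\|^2\le2$ and $\|B_\ell\|^2\le\eta_\ell$. With probability at least $1-\delta$, for all $u$,*
$$\|Bu\|^2\le4\|SBu\|^2+5\sigma^2\|u\|_1^2\le12\|Bu\|^2+17\sigma^2\|u\|_1^2 .$$
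*The same holds if each $G_\ell$ is replaced by a transform from Lemma 2(iii) with $O(\sigma^{-4}\log^2(nd/\delta))$ rows.*

The proof is in Appendix B.

Let $\mathcal D(y):=2\langle y,b\rangle-\|y\|^2$, and call $y$ *feasible* if $\|A^\top y\|_\infty\le\mu$. Weak duality gives $F(x)\ge\mathcal D(y)$ for every $x$ and every feasible $y$. If $x^*$ minimizes $F$ on a coordinate subspace, its optimality conditions give
$$F(x)-F(x^*)\ge\|A(x-x^*)\|^2 \tag{8}$$
for every $x$ in that subspace.

The next lemma adapts the analysis of [5]. The feasible dual sequence is used only in its proof.

**Lemma 10.** *Let $x_0=0$, $z_t=b-Ax_t$ and $W_1\subseteq W_2\subseteq\cdots$. Let $T$ be as in (4). Suppose that, for $1\le t\le T$ and some $v_t\ge0$:*

(a) *$|\langle a_j,z_t\rangle|\le\mu$ for $j\in W_t$, and $|\langle a_j,z_t\rangle|\le\mu+v_t$ for all $j$;*

(b) *$\mathcal D(z_t)\ge F(x_t)$;*

(c) *$F(x_t)\le F(x_{t-1})-v_t^2/\omega^2$;*

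(d) *$W_{t+1}$ contains every $j$ with $|\langle a_j,z_t\rangle|\ge\mu/2$.*

*Then $W_{T+1}$ contains the support of every minimizer of $F$.*

*Proof.* Put $y_0:=0$ and $y_t:=(1-\alpha_t)y_{t-1}+\alpha_tz_t$, with $\alpha_t:=\mu/(\mu+2v_t)$. If $j\notin W_t$, then (d) gives $|\langle a_j,y_{t-1}\rangle|\le\mu/2$, so
$$|\langle a_j,y_t\rangle|\le\mu/2+\alpha_t(\mu/2+v_t)=\mu .$$
Together with (a), this shows by induction that every $y_t$ is feasible.

Let $\Delta_t:=F(x_t)-\mathcal D(y_t)\ge0$, $s_t:=v_t/\omega$ and $\tau:=\lambda/(4\omega)$. Concavity of $\mathcal D$, (b) and (c) give
$$\Delta_t\le(1-\alpha_t)\big(F(x_t)-\mathcal D(y_{t-1})\big)\le\frac{s_t}{s_t+\tau}\,(\Delta_{t-1}-s_t^2).$$
Also $s_t^2\le\Delta_{t-1}$, by (c) and weak duality.

Suppose that $\Delta:=\Delta_{t-1}\ge\tau^2$. If $s_t\le(\tau\Delta)^{1/3}$, the fraction is at most $1-\tfrac12\tau(\tau\Delta)^{-1/3}$. Otherwise $s_t^2\ge(\tau\Delta)^{2/3}$. In both cases $\Delta_t\le\Delta-\tfrac12(\tau\Delta)^{2/3}$, and therefore
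$$\Delta_t^{1/3}\le\Delta_{t-1}^{1/3}-\tau^{2/3}/6 .$$
Since $\Delta_0\le1$, the gap is at most $\tau^2$ after $\lceil6\tau^{-2/3}\rceil$ steps. From then on $s_t\le\tau$, and each step at least halves the gap. Thus $\Delta_T\le\tau^2\omega^2/4=\mu^2/16$.

Let $x^*$ be a minimizer, with residual $z^*$. By (8), $\|z_T-z^*\|\le\mu/4$. If $x^*_j\ne0$, then $|\langle a_j,z^*\rangle|=\mu$, and (d) gives $j\in W_{T+1}$. ∎

### E. Solving the Penalized Problem

**Lemma 11.** *Take the parameters (4), and let $W$ be a fixed set with $|W|\le16T/\mu^2$. Suppose that the central node holds $SA$. In $O(\log(2/\lambda))$ rounds, it can estimate $A^\top z_W$ to within $\xi$ in $\ell_\infty$, with probability at least $1-3\delta$ over $S$ and the row samples. This takes $(n+d)P$ reads and flops, and $P$ communicated numbers.*

*Proof.* *Step 1: A preconditioner.* Node $\ell$ reads its columns in $W$ and computes an orthonormal basis $Q_\ell$ of their span. Let
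$$Q:=\mathrm{blkdiag}(Q_1,\dots,Q_L),\qquad Y:=Q^\top A,\qquad B:=A-QY .$$
The projection acts within each block, so $\|B_\ell\|^2\le\eta_\ell$. Moreover, $\|B\|\le1$, the columns of $B$ in $W$ vanish, and $\|Au\|^2=\|Yu\|^2+\|Bu\|^2$. Define
$$\Psi(u):=\|Yu\|^2+4\|SBu\|^2+5\sigma^2\|u_{W^c}\|_1^2 .$$
By Lemma 9 applied to $u_{W^c}$, with probability at least $1-\delta$,
$$\|Au\|^2\le\Psi(u)\le17\big(\|Au\|^2+\sigma^2\|u_{W^c}\|_1^2\big)\qquad\text{for all }u. \tag{9}$$
Since $\mathbb ES^\top S=I$, Markov's inequality gives $\|SQ\|^2\le L|W|/\delta$ with probability at least $1-\delta$. Assume both events.

*Step 2: Linear convergence.* Let $x_W$ minimize $F_W$, and put $\mathrm{gap}(x):=F_W(x)-F_W(x_W)$. Since $F_W(0)\le1$, the point $x_W$ lies in $\mathcal B:=\{x:\|x\|_1\le1/\lambda\}$. Lemma 2(ii), the inequality $\|u\|_1\le e\|u\|_p$ and (9) give, for $u=x_W-x$,
$$\mathrm{gap}(x)\ge\|Au\|^2+\sigma^2\|u_{W^c}\|_1^2\ge\Psi(u)/17 . \tag{10}$$

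For $x\in\mathcal B$, consider the convex model
$$h_x(x'):=\|b-Ax\|^2-2\langle A^\top(b-Ax),x'-x\rangle+\Psi(x'-x)+\lambda\|x'\|_1+\omega^2\|x'_{W^c}\|_p^2 .$$
By (9), $F_W(x')\le h_x(x')\le F_W(x')+\Psi(x'-x)$.

Let $\zeta:=\xi^2/2000$, and let $x^+$ minimize $h_x$ on $\mathcal B$ to within $3\zeta$. Comparing with $x+(x_W-x)/34$ and using (10), we obtain
$$\mathrm{gap}(x^+)\le\Big(1-\frac1{34}+\frac{17}{34^2}\Big)\mathrm{gap}(x)+3\zeta=\frac{67}{68}\,\mathrm{gap}(x)+3\zeta .$$
Starting from $x=0$, after $O(\log(1/\xi))=O(\log(2/\lambda))$ steps the gap is at most $\xi^2/4$. By (10), $A^\top(b-Ax)$ is then within $\xi/2$ of $A^\top z_W$.

*Step 3: Implementation.* In one round, node $\ell$ sends $S_\ell Q_\ell$ and estimates of the rows of $Q_\ell^\top A_\ell$ from Lemma 8. The central node obtains approximations of $Y$ and of $SB=SA-(SQ)Y$. For $\|u\|_1\le2/\lambda$, the vectors $Yu$ and $SBu$ have norm $O(1/\lambda)$, and their errors have norm at most $6\gamma\sqrt{L|W|}\,(1+\|SQ\|)/\lambda$.

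Each step then takes one round. The central node broadcasts $\bar x$, obtained from $x$ by deleting the entries of magnitude below $\lambda\gamma^2$. This vector has at most $(\lambda\gamma)^{-2}$ nonzero entries, and $\|x-\bar x\|\le\gamma$. The nodes read those columns and apply Lemma 8 to $b_\ell-A_\ell\bar x$. The sum of their replies is within $(3L+1)\gamma$ of $A^\top(b-Ax)$ in $\ell_\infty$. One more such round gives the final estimate.

Take $\gamma=1/P$ small enough that this error is at most $\xi/2$ and that the computed model equals $h_x$ on $\mathcal B$ up to an additive constant and an error $\zeta$. Take $\delta'=1/P$ small enough that all uses of Lemma 8 succeed with probability at least $1-\delta$.

The computed model is convex and $O(1/\lambda)$-Lipschitz in $\ell_1$ on $\mathcal B$. Since $S$ has at most $P$ rows, mirror descent [21] minimizes it to within $\zeta$ in $dP$ flops. This provides $x^+$. In total, the nodes read at most $P$ rows and $P$ columns, and send at most $P$ numbers. ∎

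### F. Proofs of Theorem 4 and Corollary 5

*Proof of Theorem 4(i).* Lemma 11 requires a set that does not depend on $S$. We first define such sets, and then show that Algorithm 1 produces them.

*Step 1: The ideal sets.* Draw the thresholds $\vartheta_1,\dots,\vartheta_T$. Put $W_1:=\emptyset$, let $x_t$ minimize $F_{W_t}$, and let
$$W_{t+1}:=W_t\cup\{j:|\langle a_j,z_t\rangle|\ge\vartheta_t\},\qquad z_t:=b-Ax_t .$$
These sets depend only on the data and the thresholds. Since $\|A^\top z_t\|\le\|z_t\|\le1$, each step adds at most $16/\mu^2$ columns.

We check the hypotheses of Lemma 10 with $v_t:=\omega^2\|(x_t)_{W_t^c}\|_p$. Optimality of $x_t$ gives $A^\top z_t=\mu s+w$, where $s\in\partial\|x_t\|_1$ and $2w$ is the gradient of the added penalty. The vector $w$ vanishes on $W_t$, satisfies $w_j(x_t)_j\ge0$, and has $\|w\|_\infty\le v_t$. This proves (a). It also proves (b), because
$$\mathcal D(z_t)=\|z_t\|^2+2\langle A^\top z_t,x_t\rangle\ge\|z_t\|^2+\lambda\|x_t\|_1 .$$
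Condition (d) holds by construction. On the support of $x_{t-1}$ we have $|\langle a_j,z_{t-1}\rangle|\ge\mu$, so this support lies in $W_t$. Hence
$$F(x_t)+v_t^2/\omega^2=F_{W_t}(x_t)\le F_{W_t}(x_{t-1})=F(x_{t-1}),$$
which is (c). Thus $W_{T+1}$ contains the support of every minimizer.

*Step 2: The algorithm follows the ideal sets.* Apply Lemma 11 to each $W_t$, with the common sketch $S$ and the sampling randomness of step $t$. All $T$ estimates are accurate with probability at least $1-3T\delta$.

At most $64/\mu^2$ of the numbers $|\langle a_j,z_t\rangle|$ exceed $\mu/8$, and $\vartheta_t$ is independent of them. So $\vartheta_t$ lies within $\xi$ of one of these numbers with probability at most $512\xi/\mu^3$. If this never happens and all the estimates are accurate, induction shows that the algorithm's sets are $W_1,\dots,W_{T+1}$. Its output is then an exact minimizer.

The protocol gives up if $|W|$ exceeds $16T/\mu^2$. It also gives up if the number of active nodes, or of rows of $S$, exceeds 20 times its mean, which the shared randomness reveals in advance. The total failure probability is at most $0.03+0.01+0.1<1/3$.

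*Step 3: Costs.* The protocol takes $O(T\log(2/\lambda))$ rounds. Choose
$$\omega:=\lambda\big(R/(C_1\log(2/\lambda))\big)^{3/2}.$$
If $C_1$, and then the constant $C$ of the theorem, are large enough, we have $\lambda\le\omega\le1$ and at most $R$ rounds. By (3) and (4), $M=O(\mathcal L/(\lambda^2R^3))$.

The expected number of active nodes is $\sum_\ell\pi_\ell=O(\mathcal L\Lambda_R)$, and each reads $rd$ entries to form its sketch. The expected number of rows of $S$ is $\sum_\ell\pi_\ell m_\ell\le2M\nu$. The uses of Lemma 11 and the last round account for the terms involving $P$. ∎

*Proof of Theorem 4(ii).* Use (3) with $\sigma=\lambda$ and $\delta=1/10$, and the same limits on the size of $S$. The nodes send $S_\ell[A_\ell,b_\ell]$ and $\|b_\ell\|^2$.

If $\|b\|\le\mu$, then $x=0$ is optimal and is returned. Otherwise $\mu b/\|b\|$ is feasible, which gives $\mathrm{OPT}\ge\mu^2$. The central node minimizes
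$$\widehat F(x):=4\|S(Ax-b)\|^2+5\lambda^2(\|x\|_1+1)^2+\lambda\|x\|_1$$
on $\mathcal B$ to within $\mu^2$, by mirror descent. Lemma 9 with $B=[A,b]$ gives $F\le\widehat F$. At a minimizer $x^*$ of $F$, we have $\lambda\|x^*\|_1\le\mathrm{OPT}\le1$, so the lemma also gives
$$\widehat F(x^*)\le12\,\mathrm{OPT}+34(\mathrm{OPT}^2+\lambda^2)\le182\,\mathrm{OPT}.$$
The output therefore has value at most $183\,\mathrm{OPT}$. ∎

For the flop counts in (i) and (ii), use the second form of Lemma 9. An active node then forms its sketch in $O(rd\log(2r))+dP$ flops. The sketch still has at most $P$ rows and satisfies $\mathbb ES^\top S=I$, so the rest of both proofs is unchanged.

*Proof of Theorem 4(iii).* No sketch is used. Start from $W_0=\emptyset$ and $x_0=0$, and take $T$ from (4) with $\omega=1$. For $t=0,\dots,T$, estimate $A^\top z_t$ to within $\mu/8$ by Lemma 8. Form $W_{t+1}$ by adding the columns whose estimates have magnitude at least $3\mu/8$. Then collect the Gram matrices, and let $x_{t+1}$ minimize $F$ over the vectors supported on $W_{t+1}$.

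With $\delta'=1/P$, all estimates are accurate with probability at least $2/3$. Each step takes two rounds and, on this event, adds at most $16/\mu^2$ columns. The protocol gives up if a step would add more.

Lemma 10 applies with $v_t=\|z_t-z_{t-1}\|$. For $j\notin W_t$ we have $|\langle a_j,z_{t-1}\rangle|<\mu/2$, which with the optimality conditions gives (a). These conditions also give (b). Inequality (8) gives (c), and (d) holds by construction. Hence $x_{T+1}$ minimizes $F$. ∎

*Proof of Corollary 5.* Theorem 3 gives the lower bound, since $P\ge\lambda^{-2/3}$. For the upper bound, $\nu\ge1$ and $\lambda^2R^3\le1$ give $\Lambda_R\ge1$. If the exponent in the assumption $\min\{r,d\}\ge P$ is large enough, the additive term in Theorem 4 is $O(rd)$. For $R\ge C\log^2(2/\lambda)$, apply Theorem 4(i). For smaller $R$, apply Theorem 4(ii) and $\Lambda_1\le R^3\Lambda_R$. ∎

## IV. Conclusion

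For large, equal-sized blocks with known and balanced norm bounds, we determined up to logarithmic factors how many entries must be read to approximate the distributed LASSO within a large constant factor in $R\le c\lambda^{-2/3}$ rounds. The same bound is tight for exact solutions once $R\ge C\log^2(2/\lambda)$. The block-diagonal sketch of [3] attains it when the nodes are subsampled and the sketch is reused, and the sketch size then falls as $R^{-3}$. It remains open whether the resulting communication $\widetilde O(\nu d/(\lambda^2R^3))$ can be reduced further.

## Appendix A: Proof of Lemma 7

Fix the protocol's randomness and order its reads in time. Call a line *found* when one of its nonzero entries is read for the first time. The *record* of an execution lists the times at which lines are found and, for each such line, the position of its other nonzero entry.

The record determines the execution. Indeed, every other read either lies in a line already found or returns zero.

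Suppose first that the lines are rows. There are at most $\binom{Z_0}hN^h$ records with $h$ found lines. Each prescribes the positions of $h$ real lines and $2h$ arcs. By (5), these prescriptions hold with probability at most $k^{-h}(e/N)^{2h}$. They are independent of the positions of the other real lines.

Fix a record. For an original line $i$ that is not found, let $Z_{ij}\le2N$ be the number of distinct reads in its $j$th copy, and let $j(i)$ be the real copy. When this record occurs, the number $Z$ of distinct reads in real lines is at most $2Nh+\sum_iZ_{i,j(i)}$. Since $e^t\le1+2t$ on $[0,1]$,
$$\prod_i\frac1k\sum_{j=1}^ke^{Z_{ij}/(2N)}\le\exp\Big(\frac{Z_0}{kN}\Big).$$
Bound the indicator of each record by that of its prescriptions, and sum over the records. This gives
$$\mathbb Ee^{Z/(2N)}\le\exp\Big(\frac{Z_0}{kN}\Big)\sum_h\binom{Z_0}h\Big(\frac{e^3}{kN}\Big)^h\le\exp\Big(\frac{22Z_0}{kN}\Big).$$

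If the lines are columns, regard the root column as found in advance, and add its position and its two nonzero entries to the record. This multiplies the bound by at most $kN^2\cdot k^{-1}(e/N)^2\cdot e=e^3$. In both cases, Jensen's inequality gives $\mathbb EZ\le6N+44Z_0/k$. ∎

## Appendix B: Proof of Lemma 9

Let $\chi_\ell$ indicate that node $\ell$ is active, and let $B'$ consist of the blocks $\pi_\ell^{-1/2}B_\ell$ of the active nodes. Put
$$\Sigma:=B^\top B+\sigma^2I,\qquad \Sigma_\ell:=\Sigma^{-1/2}B_\ell^\top B_\ell\Sigma^{-1/2},\qquad X_\ell:=(\chi_\ell/\pi_\ell-1)\Sigma_\ell .$$
If $\pi_\ell=1$, then $X_\ell=0$. Otherwise $\|X_\ell\|\le\beta:=1/(M\sigma^2)$ and $\mathbb EX_\ell^2\preceq\beta\Sigma_\ell$. Since $\sum_\ell\Sigma_\ell\preceq I$, Lemma 2(i) shows that, with probability at least $1-\delta/2$,
$$\big|\|B'u\|^2-\|Bu\|^2\big|\le\tfrac12\big(\|Bu\|^2+\sigma^2\|u\|^2\big)\qquad\text{for all }u. \tag{11}$$

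Condition on a set of active nodes for which (11) holds. Then $\|B'\|\le2$, and
$$M\|B'_\ell\|^2\le M\eta_\ell/\pi_\ell=\max\{1,M\eta_\ell\}\le m_\ell .$$
Theorem 1 therefore gives, with probability at least $1-\delta/2$,
$$\big|\|SBu\|-\|B'u\|\big|\le\sigma\|u\|_1\qquad\text{for all }u. \tag{12}$$
Combining (11) and (12), we obtain
$$\|Bu\|^2\le2\|B'u\|^2+\sigma^2\|u\|_1^2\le4\|SBu\|^2+5\sigma^2\|u\|_1^2,$$
$$\|SBu\|^2\le2\|B'u\|^2+2\sigma^2\|u\|_1^2\le3\|Bu\|^2+3\sigma^2\|u\|_1^2 .$$
These two bounds prove the first claim.

For the second, apply Lemma 2(iii) with $\epsilon=\sigma^2/4$ to every pair of columns in every active block. The columns of $B'$ have norm at most 2. Summing over the blocks with the Cauchy–Schwarz inequality shows that the Gram matrices of $SB$ and $B'$ differ by at most $\sigma^2$ in each entry. Hence $|\|SBu\|^2-\|B'u\|^2|\le\sigma^2\|u\|_1^2$, which again implies (12). ∎
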